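# Counting Epoch-wise Descents: Sharp Laws for Multi-scale Feature Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The test error of a model can fall, rise and fall again during training. Pezeshki, Mitra, Bengio and Lajoie traced this *epoch-wise double descent* to features learned at different speeds, using an approximate solution of a linear teacher-student model with two feature scales. We study the same model with an arbitrary spectrum of scales. We replace the approximation by an exact equation, and use it to determine the largest number of descents that a modulation matrix of condition number $\kappa$ can produce. With $n$ samples in dimension $d$, in the proportional limit with $n/d\neq1$, this number is $\kappa^{\theta+o(1)}$. The exponent is $\theta=1/\log_2(1+n/d)$ if the labels are noiseless and $n>d$, and $\theta=1$ otherwise. For noisy labels and $n>d$ the number is $\Theta(\kappa)$. Separated time scales, the usual explanation of multiple descent, account for only $O(\log\kappa)$ descents.

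## 1 Introduction

Early stopping rests on the expectation that the test error is a U-shaped function of training time. Nakkiran et al. (2019) found that deep networks can violate it: after a period of overfitting, the error decreases a second time.

Linear models reproduce this effect (Heckel and Yilmaz, 2020; Stephenson and Lee, 2021). In the model of Pezeshki et al. (2021), a student sees the teacher's inputs through a *modulation matrix* $F$, whose singular values set the speeds at which features are learned. Their main result is an approximate formula for the test error when $F$ has two distinct singular values. It uses the replica method and substitutes ridge regression for gradient descent. The formula displays a second descent when the condition number $\kappa$ of $F$ is large.

Later work removed the ridge approximation. Bodin and Macris (2022) expressed the limiting curve for general $F$ as a double contour integral, and Cheng (2026) proved deterministic equivalents with explicit error bounds. These results evaluate the curve, but do not say which shapes it can take. The examples of multiple descent in Bodin and Macris (2022) use geometrically separated scales, so each additional descent costs a constant factor in $\kappa$.

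This paper determines how many descents the model can produce. In particular:

- We give an exact finite-size identity for the expected test error, for every $F$ and every noise level. In the limit it yields a formula for the slope of the curve with a single time integral. (Theorem 1)
- We bound the number of descents by a power of $\kappa$, however many distinct scales $F$ has. (Theorem 2)
- We construct matrices that attain this power, for every noise level and every ratio $n/d\ne1$. (Theorem 2 and Section 3)

## 2 Analytical Results

**Notation.** The constants $C,c>0$ depend only on the limiting ratio $d/n$ and the noise level, and may change from line to line. We write $a\asymp b$ for $cb\le a\le Cb$. Divided differences are $D[x,y]=(D(x)-D(y))/(x-y)$, with $D[x,x]=D'(x)$. Other removable singularities are also filled in by continuity.

### 2.1 A Teacher-Student Setup

We use the model of Pezeshki et al. (2021).

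**Teacher:** Labels are $y=z^TW+\epsilon$, with independent $z\sim\mathcal N(0,I_d/d)$, $W\sim\mathcal N(0,I_d)$ and $\epsilon\sim\mathcal N(0,\sigma^2)$.

**Student:** The student observes $F^Tz$, for a fixed invertible $F$, and predicts $z^TF\hat W$. Its $n$ training inputs form the rows of $X$. Put
$$\gamma=d/n,\qquad v=\gamma(1+\sigma^2),\qquad \Sigma=F^TF,\qquad H=\gamma X^TX .$$

**Learning paradigm:** The student follows gradient flow on the mean squared training error, starting from zero. We choose the unit of time so that $\partial_t\hat W=-H\hat W+\gamma X^Ty$. Then
$$\hat W=\gamma\,\psi(H)X^Ty,\qquad D(x):=x\psi(x)=1-e^{-tx}. \tag{1}$$
Gradient descent, with any step sizes and weight decay, has the same form with a polynomial $\psi$.

**Macroscopic variables:** The generalization error is $\mathcal L_G=\|F\hat W-W\|^2/2d$. With $R=W^TF\hat W/d$ and $Q=\|F\hat W\|^2/d$, we have $\mathbb E\mathcal L_G=\frac12(1+\mathbb EQ-2\mathbb ER)$.

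### 2.2 Main Results

**General matrix $F$.** Let $(x_a,u_a)_{a\le d}$ be orthonormal eigenpairs of $H$, and put $\ell_a=u_a^T\Sigma u_a$ and $D_a=D(x_a)$.

In the *proportional limit*, $d/n\to\gamma\in(0,\infty)$, the eigenvalues of $\Sigma$ stay in a fixed interval $[s_-,s_+]\subset(0,\infty)$, and their distribution converges to $\mu$. For $\lambda>0$, let $\zeta=\zeta(\lambda)$ be the positive solution of
$$\lambda=\Lambda(\zeta):=\zeta-\gamma\zeta\int\frac{s\,d\mu(s)}{s+\zeta}. \tag{2}$$
By Ledoit and Péché (2011, Theorems 1.1 and 1.2), the measures $\frac1d\sum_a\delta_{x_a}$ and $\frac1d\sum_a\ell_a\delta_{x_a}$ converge weakly, almost surely, to limits $\rho$ and $\nu$ satisfying
$$\hat p(\lambda):=\int\frac{x\,d\rho}{x+\lambda}=\int\frac{s\,d\mu}{s+\zeta},\qquad \hat h(\lambda):=\int\frac{d\nu}{x+\lambda}=\frac{\hat p}{1-\gamma\hat p},\qquad \zeta=\lambda(1+\gamma\hat h). \tag{3}$$
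Define
$$h(t)=\int e^{-xt}d\nu,\qquad p(t)=\int xe^{-xt}d\rho,\qquad r(t)=1+\sigma^2-\int_0^tp(s)\,ds .$$

**Theorem 1 (Exact dynamics).**

*(i) For all $n,d,F,\sigma$, for gradient flow and for every polynomial $\psi$,*
$$\mathbb ER=\frac1d\,\mathbb E\sum_aD_a,\qquad \mathbb EQ=\mathbb E\Big[\frac1d\sum_aD_a^2+\frac1{nd}\sum_{a,b}\ell_a\frac{(D_a-D_b)^2}{x_a-x_b}+\frac{\sigma^2}n\sum_a\ell_a\frac{D_a^2}{x_a}\Big].$$

*(ii) For gradient flow in the proportional limit, $\mathcal L_G(t)\to L(t)$ in probability for each $t\ge0$, where $L(0)=\frac12$ and*
$$L'(t)=\gamma\,r(t)h(t)-(1+v)\,h(2t)+2\gamma\int_0^th(2t-s)\,p(s)\,ds. \tag{4}$$

*Remark:* For two scales, (2) is a cubic equation, and (4) is the exact counterpart of the approximate formula of Pezeshki et al.

**The number of descents.** A *descent* is a maximal time interval on which $L$ decreases. Let $N(\kappa)$ be the largest number of descents over all $\mu$ supported in an interval with $s_+/s_-\le\kappa^2$. These are the limiting spectra of matrices $F$ with condition number at most $\kappa$.

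**Theorem 2 (Number of descents).** *Fix $\gamma\neq1$ and $\sigma\ge0$, and let*
$$\theta=\begin{cases}1/\log_2(1+1/\gamma)&\text{if }\sigma=0\text{ and }\gamma<1,\\ 1&\text{otherwise.}\end{cases}$$
*Then, as $\kappa\to\infty$,*
$$\kappa^{\theta-o(1)}\le N(\kappa)\le C\kappa^{\theta}\log^2\kappa .$$
*If $\sigma>0$, then $N(\kappa)\le C\kappa$. If also $\gamma<1$, then $N(\kappa)\ge c\kappa$.*

*Remark:* The lower bounds are attained by spectra with finitely many scales. By Theorem 1(ii), a single training run on such a spectrum has at least that many descents with probability tending to one as $d\to\infty$.

### 2.3 Sketch of derivations

**Exact dynamics.** The mean of $Q$ contains the term $\operatorname{Tr}[\Sigma^{-1}D(H)\Sigma D(H)]$. Gaussian integration by parts removes $\Sigma^{-1}$ and leaves only the diagonal entries $\ell_a$ (App. A.1).

**Plateaus.** If only a small fraction of the features has been learned, (4) is roughly $L'(t)\approx vh(t)-(1+v)h(2t)$. This vanishes for $h(t)=t^{-a}$ with $a=\log_2(1+1/v)$. A critical power-law spectrum therefore gives a plateau, which a small modulation turns into a sequence of descents. Gaussian quadrature then replaces the power law by a spectrum of small condition number with almost the same curve (Apps. A.6 and A.7).

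**Counting zeros.** Conversely, $L'$ is analytic in time and grows slowly in a right half-plane. Having $k$ zeros at comparable times forces it to be nearly zero over a range of times whose endpoints have ratio about $k^2$. The condition number limits the length of such a range (Apps. A.2–A.5).

## 3 The Phase Diagram

Theorem 2 gives the following values of $N(\kappa)$.

| | $n>d$ | $n<d$ |
|---|---|---|
| noisy labels | $\Theta(\kappa)$ | $\kappa^{1-o(1)}$, and $O(\kappa)$ |
| noiseless labels | $\kappa^{1/\log_2(1+n/d)+o(1)}$ | $\kappa^{1+o(1)}$ |

At the ratio $n/d=3/2$ simulated by Pezeshki et al., the noiseless exponent is about $0.76$. Any fixed amount of label noise raises it to $1$.

The smaller exponent arises because, without label noise, the student can overfit only to features that it has not yet learned. While such features remain, $h$ lies between constant multiples of $s_-$ and $s_+$. On a plateau $h$ must also decay at least as fast as $t^{-a}$. The endpoints of the plateau therefore have ratio at most about $\kappa^{2/a}$, which leaves room for $\kappa^{1/a}$ descents. This restriction matters exactly when $a>1$, that is, when $n>d$.

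## 4 Related Work and Discussion

The closest earlier works are Pezeshki et al. (2021) and Bodin and Macris (2022). The existence of a deterministic risk curve is not new: see also Ali et al. (2019), Velikanov et al. (2024) and Cheng (2026), who gives finite-sample rates. The role of Theorem 1 is to put that curve in a form whose terms have known signs. The main contribution is Theorem 2.

Heckel and Yilmaz (2020) explain double descent as a superposition of bias-variance curves. Olmin and Lindsten (2024) give necessary conditions for it in decoupled linear networks. Chen et al. (2021) design curves with many descents as a function of dimension. We know of no earlier bound on the number of epoch-wise descents in terms of $\kappa$ alone, and of no earlier construction in this model with more than logarithmically many.

Several tools in the proofs are classical. We use the Stein–Haff identity (Haff, 1979), Riesz's rising sun decomposition and Gaussian quadrature (Szegő, 1975). Lemma 3 uses a boundary argument in the manner of Biane (1997). The square-root count of zeros has a precedent for polynomials in Borwein, Erdélyi and Kós (1999). Iterating finitely many times on shrinking complex domains, to reach exponential accuracy, follows Neishtadt (1984).

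**Limitations.** Theorem 2 counts descents of any depth. Those we construct are exponentially shallow in their number, and we do not claim that they are visible at practical sizes. The theorem concerns the limiting curve of gradient flow without weight decay, and excludes $n/d=1$. It gives the extremal count, not the count for a prescribed $F$.

## A Technical Proofs

Throughout, $f=L'$ and $e_x=e^{-xt}$.

### A.1 The exact dynamics (Theorem 1)

Averaging (1) over $W$ and $\epsilon$ gives the formula for $\mathbb ER$, and
$$\mathbb EQ=\frac1d\,\mathbb E\operatorname{Tr}[\Sigma^{-1}D(H)\Sigma D(H)]+\frac{\sigma^2}n\,\mathbb E\sum_a\ell_a\frac{D_a^2}{x_a}.$$
Write $H=Y^TY/n$, where $Y$ has independent $\mathcal N(0,\Sigma)$ rows. Let $U=\psi(H)\Sigma G(H)$, where $G$ is a scalar function. The functions we use have polynomially bounded matrix derivatives on the positive semidefinite cone, so Gaussian integration by parts gives
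$$\mathbb E\operatorname{Tr}[\Sigma^{-1}HU]=\frac1n\,\mathbb E\sum_{i,a}\frac{\partial(YU)_{ia}}{\partial Y_{ia}}=\mathbb E\Big[\operatorname{Tr}U+\frac1n\sum_{a,b}x_b\,u_b^T(\partial_{ab}U)u_a\Big].$$
Here $\partial_{ab}$ is the derivative with respect to $H$ in the direction $u_au_b^T+u_bu_a^T$. The divided-difference formula for derivatives of matrix functions gives
$$u_b^T(\partial_{ab}U)u_a=(1+\delta_{ab})\big(\psi[x_a,x_b]\,\ell_aG_a+\psi_b\,\ell_b\,G[x_a,x_b]\big).$$
Since $x_b\psi[x_a,x_b]=D[x_a,x_b]-\psi_a$, we obtain
$$\mathbb E\operatorname{Tr}[\Sigma^{-1}D\Sigma G]=\mathbb E\sum_a\ell_a\Big[\Big(1-\frac{d+1}n\Big)\frac{D_aG_a}{x_a}+\frac1n\sum_b(1+\delta_{ab})\big(G_aD[x_a,x_b]+D_aG[x_a,x_b]\big)\Big].$$
Apply this to the pairs $(D,D)$ and $(D^2,1)$, and subtract. Part (i) follows from
$$2D_aD[x_a,x_b]-(D^2)[x_a,x_b]=(D_a-D_b)D[x_a,x_b].$$

For gradient flow, the kernels in (i) are bounded and continuous on $[0,\infty)^2$. Hence $\mathbb E\mathcal L_G\to L$, where, with $\rho_\sigma=\rho+\sigma^2\delta_0$,
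$$2L=\int e_x^2\,d\rho+\gamma\iint\frac{(e_x-e_y)^2}{x-y}\,d\nu(x)\,d\rho_\sigma(y).$$
Consider the convex event on which $\|X\|$, $\|W\|/\sqrt d$ and $\|\epsilon\|/\sqrt n$ are bounded by a large constant. There, $\mathcal L_G(t)$ is an $O(d^{-1/2})$-Lipschitz function of the underlying standard Gaussians. The event has probability tending to one and $\mathbb E\mathcal L_G^2$ is bounded, so Gaussian concentration gives convergence in probability.

Differentiating in $t$,
$$f(t)=-p(2t)+\gamma\iint K(x,y)\,d\nu(x)\,d\rho_\sigma(y),\qquad K=\frac{(e_y-e_x)(xe_x-ye_y)}{x-y}. \tag{5}$$
Direct calculation gives
$$K=e_xe_y-e_x^2+y\Big(2\int_0^t-\int_0^{2t}\Big)e^{-x(2t-s)}e^{-ys}\,ds.$$
By (3), $p+\gamma\,h*p=h$. Substituting these two identities in (5) gives (4). ∎

### A.2 Inequalities for the slope

From now on $\gamma\ne1$. In A.2–A.5 we rescale time so that $\mu$ is supported in $[\kappa^{-2},1]$, with $\kappa\ge2$. We use the following facts (Silverstein and Choi, 1995; Ledoit and Péché, 2011, Theorem 1.4).

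- The measure $\rho$ has mass $\max(0,1-1/\gamma)$ at zero. The rest is supported in $[x_-,x_+]$, where $x_-=(1-\sqrt\gamma)^2\kappa^{-2}$ and $x_+=(1+\sqrt\gamma)^2$.
- That part has density $\operatorname{Im}\zeta_x/(\pi\gamma|\zeta_x|^2)$, where $\zeta_x=\zeta(-x+i0)$.
- We have $d\nu=\ell\,d\rho$, with $\ell(x)=|\zeta_x|^2/x$ for $x>0$. If $\gamma>1$, then $\ell(0)=\zeta_0/(\gamma-1)$, where $\zeta_0=\zeta(0+)>0$.

By the definition of $\ell_a$, we also have $\kappa^{-2}\le\ell\le1$.

**Lemma 3.** *The function $\ell$ is nondecreasing on a set of full $\rho$-measure. If $\gamma>1$, then $\ell(x)-\ell(0)\ge\kappa^{-C}\operatorname{Var}(\mu)$ for $\rho$-almost every $x>0$.*

*Proof.* Suppose $\operatorname{Im}\zeta_x>0$. Take imaginary parts in (2), before and after dividing by $\zeta$. This shows that
$$\pi_x(ds)=\frac{\gamma s^2\,\mu(ds)}{|s+\zeta_x|^2}\ \text{ is a probability measure, and }\ \frac1{\ell(x)}=\int\frac{d\pi_x}s .$$
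For two such points $x>y$, (2) gives
$$\frac{y-x}{\zeta_x-\zeta_y}=1-\gamma\int\frac{s^2\,d\mu}{(s+\zeta_x)(s+\zeta_y)}.$$
The right side has nonnegative real part by Cauchy–Schwarz, so $\operatorname{Re}\zeta_x\le\operatorname{Re}\zeta_y$. Thus $|s+\zeta_y|^2-|s+\zeta_x|^2$ is nondecreasing in $s$. It follows that $\pi_x-\pi_y$, which has total mass zero, is first nonpositive and then nonnegative. Integrating $1/s$ gives $\ell(x)\ge\ell(y)$.

If $\gamma>1$, then $\pi_0(ds)=\gamma s(s+\zeta_0)^{-1}\mu(ds)$ is a probability measure and $1/\ell(0)=\int s^{-1}d\pi_0$. The sign of $\pi_0-\pi_x$ is that of the affine function $|s+\zeta_x|^2-s(s+\zeta_0)$. This function therefore has a root $s_x\in[\kappa^{-2},1]$, and equals $|\zeta_x|^2(1-s/s_x)$. Integrating $1/s-1/s_x$ gives
$$\frac1{\ell(0)}-\frac1{\ell(x)}=\gamma|\zeta_x|^2\int\frac{(1-s/s_x)^2\,d\mu}{(s+\zeta_0)|s+\zeta_x|^2}\ge\kappa^{-C}\operatorname{Var}(\mu),$$
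because $|\zeta_x|^2=x\ell(x)\in[\kappa^{-C},C]$. ∎

Let $h_+$ and $r_+$ be the Laplace transforms of $\nu$ and $\rho$ restricted to $x>0$. Put
$$g(t)=(\gamma-1)\int_{x>0}(\ell(x)-\ell(0))\,e_x\,d\rho\quad\text{if }\gamma>1,\qquad g=0\quad\text{if }\gamma<1 .$$
By Lemma 3, $g$ is the Laplace transform of a nonnegative measure. Separating the atoms at zero in (4) gives
$$f(t)=g(t)+\gamma(\sigma^2+r_+(t))h_+(t)-(1+v)h_+(2t)+2\gamma\int_0^th_+(2t-s)p(s)\,ds. \tag{6}$$
By (4), $f$ is entire and $f(t)=-h(0)(1+O(t))$ for $0\le t\le1$. So all positive zeros of $f$ exceed $c$.

For $\sigma=0$ we also have
$$f(t)\le g(t)+r_+(2t)\big(e\gamma\,h_+(t)-x_-\big). \tag{7}$$
To see this, note that $K$ is antisymmetric, so the double integral in (5) equals $\iint_{x>y}(\ell(x)-\ell(y))K\,d\rho\,d\rho$. By Lemma 3, $0\le\ell(x)-\ell(y)\le\ell(x)$. The pairs with $y=0$ contribute at most $g(t)$ to $f$. For $x>y>0$ we always have $K\le e_xe_y$, and $K\le0$ if $yt\ge1$. Hence $K\le e\cdot e_xe_y^2$. Together with $p(2t)\ge x_-r_+(2t)$, this proves (7).

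**Lemma 4.** *Let $Y=h_+$, or let $\sigma=0$ and $Y(t)=g(t)+r_+(2t)$. Then*
$$|f(z)|\le C\,\frac{|z|}{\operatorname{Re}z}\,Y(\operatorname{Re}z)\qquad(\operatorname{Re}z>0). \tag{8}$$
*Moreover, let $t\ge\alpha\ge0$, and let $t_j>\alpha$ be distinct zeros of $f$. With $u=t-\alpha+1$ and $u_j=t_j-\alpha+1$,*
$$|f(t)|\le C\,Y(\alpha)\,u\,\exp\Big(-2\sum_j\min\Big\{\frac u{u_j},\frac{u_j}u\Big\}\Big). \tag{9}$$

*Proof.* Take the integral in (6) along the segment $[0,z]$. Its modulus is at most $|z|/t$ times its value at $t=\operatorname{Re}z$. That value is at most $h_+(t)$, since $\int_0^\infty p\le1$. If $\sigma=0$, it is also at most $Cr_+(2t)$, by comparing (6) with (7). The other terms are bounded directly, using $h_+\le r_+$ and $r_+(t)^2\le r_+(2t)$. This proves (8).

Next, $|f(z)|\le CY(\alpha)|z-\alpha+2|$ on $\operatorname{Re}z\ge\alpha-1$. For $\alpha\ge2$ this follows from (8) and $Y(\alpha-1)\le CY(\alpha)$. For $\alpha\le2$ it follows from (6) and $h_+(0)\le CY(\alpha)$. Divide the bounded function $f(z)/(z-\alpha+2)$ by the Blaschke factors of the $t_j$ in this half-plane. At $t$ they have modulus $|u-u_j|/(u+u_j)$. Now (9) follows from $(1-s)/(1+s)\le e^{-2s}$ on $[0,1]$. ∎

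For the upper bounds in Theorem 2 it suffices to count the positive zeros of $f$.

### A.3 Upper bound for $\sigma>0$

Fix $b\ge1$ with $(1+v)2^{1-b}\le\gamma\sigma^2/2$. Let $U(t)=t^bh_+(t)$ and $U^*(t)=\max_{s\ge t}U(s)$. If $U(t)\ge U^*(t)/2$, then $h_+(2t)\le2^{1-b}h_+(t)$, and (6) gives
$$f(t)\ge\gamma\sigma^2h_+(t)/2. \tag{10}$$
So every zero lies in a component $(\alpha,\beta)$ of the open set $\{t>0:U<U^*\}$. On such a component $U^*=U(\beta)$. Also $\beta\le b/x_-\le C\kappa^2$, because $U$ decreases after $b/x_-$. At both endpoints $|f|\ge ch_+$, by (10) or by $f(0)=-h(0)$.

Let $t_1,\dots,t_k$ be the zeros in the component. Inequality (9) at $t=\alpha$ gives $\sum_j1/u_j\le C$.

On the circle $z=\beta+(\beta-\alpha)e^{i\phi}$, (8) gives $|f(z)|\le Ch_+(\beta)(\beta/\operatorname{Re}z)^{b+1}$. There $\operatorname{Re}z\ge\beta\min(1,1+\cos\phi)$, and $\log(1+\cos\phi)$ is integrable. Jensen's formula therefore gives
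$$\sum_j\frac{t_j-\alpha}{\beta-\alpha}\le\sum_j\log\frac{\beta-\alpha}{\beta-t_j}\le C .$$
By Cauchy–Schwarz, $k^2\le(\sum_j1/u_j)(\sum_ju_j)\le C(k+\beta)$. If $k\ge1$ then $\beta\ge c$, so $k\le C\sqrt\beta$.

Finally, a zero $t$ satisfies $(t/\beta)^b\le U(t)/U(\beta)<1/2$. Hence $\beta>2^{1/b}\alpha$ for every component containing a zero. The right endpoints of these components grow geometrically, and summing $C\sqrt\beta$ over them gives $C\kappa$. ∎

### A.4 Upper bound for $\sigma=0$ and $\gamma<1$

Here $g=0$ and $h\le r\le1$. Let $a=\log_2(1+1/\gamma)$. If $h(0)\le x_-/(2e\gamma)$, there are no zeros, by (7). Otherwise define $t_*$ by $h(t_*)=x_-/(2e\gamma)$. Then all zeros lie in $[c,t_*)$, and
$$t_*\le C\kappa^2\log\kappa,\qquad |f(t_*)|\ge \tfrac12x_-\,r(2t_*)\ge\tfrac12x_-\,h(t_*)^2\ge c\kappa^{-6}.$$
It suffices to show that an interval $[\tau,2\tau]$, with $c\le\tau<t_*$, contains $k\le C\kappa^{1/a}\log\kappa$ zeros.

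Let $\Delta=k/(A\log\kappa)$, with $A$ a large constant. We may assume $\Delta\ge2$. By (9) with $\alpha=0$,
$$|f(t)|\le C(1+t)\kappa^{-A}\qquad\text{on } I=[\tau/\Delta,\tau\Delta].$$
Thus $t_*\notin I$, so $I\subset(0,t_*)$. Consequently $\Delta\le\kappa^C$, and on $I$ we have $h\ge c\kappa^{-2}$ and $|f|\le h/\kappa$.

By convexity, $h(2t-s)\le h(2t)+(s/t)h(t)$ for $0\le s\le t$. With $E(t)=t^{-1}\int_0^tsp(s)\,ds$, equation (4) gives
$$f(t)\le\gamma\big(r(t)+2E(t)\big)h(t)-\big(1-\gamma+2\gamma r(t)\big)h(2t).$$
For $0\le r\le1$ we have $\gamma r/(1-\gamma+2\gamma r)\le\gamma/(1+\gamma)=2^{-a}$. Hence, on $I$,
$$h(2t)/h(t)\le2^{-a}\big(1+CE(t)+C/\kappa\big).$$
Multiply this over $t=2^j\tau/\Delta$ for $0\le j<\lfloor2\log_2\Delta\rfloor$. There are $O(\log\kappa)$ factors, and the sum of the values of $E$ at these points is at most $2\int_0^\infty p=2$. We obtain $c\kappa^{-2}\le C\Delta^{-2a}$, so $\Delta\le C\kappa^{1/a}$. ∎

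### A.5 Upper bound for $\sigma=0$ and $\gamma>1$

If $\mu$ is a point mass, then $\ell$ is constant and $f(t)=-p(2t)<0$. So assume $\operatorname{Var}(\mu)>0$.

**The lower edge.** The function $\Lambda$ is strictly convex on $[0,\infty)$ and vanishes at $0$ and at $\zeta_0\le\gamma$. Let $-x_*$ be its minimum, attained at $\zeta_*$. Then $\zeta(\lambda)$ continues analytically, with positive values, to $\lambda>-x_*$. So $\rho((0,x_*))=0$.

We have $\kappa^{-C}\le\Lambda''(\zeta_*)\le\kappa^C$, and $|\Lambda'''|\le\kappa^C$ within distance $\kappa^{-2}/2$ of $\zeta_*$. Local inversion gives $\operatorname{Im}\zeta_x\ge\kappa^{-C}\sqrt{x-x_*}$ for $0<x-x_*<\kappa^{-C}$. Hence $x_*\ge x_-$ and $\rho([x_*,1.1x_*])\ge\kappa^{-C}$.

The formula for $\ell(0)$ in the proof of Lemma 3 gives
$$\frac{g(0)}{\gamma-1}=\int s\,d\mu-\ell(0)=-\frac{\operatorname{Cov}_\mu\big(s,(s+\zeta_0)^{-1}\big)}{\int(s+\zeta_0)^{-1}d\mu}\le\kappa^C\operatorname{Var}(\mu).$$
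Combining these facts with Lemma 3, both log-convex functions $G=g$ and $G=r_+$ satisfy
$$G(t)\ge\kappa^{-C}G(0)\,e^{-1.1x_*t}. \tag{11}$$

**Locating the zeros.** Let $t_0=A\log\kappa/x_*$, with $A$ large. For $t\ge t_0$, log-convexity and (11) give $-g'/g\le1.5x_*$. So $\log\big(g(t)/r_+(2t)\big)$ increases at rate at least $x_*/2$. For these $t$, (6) and (7) also give
$$g(t)-Cr_+(2t)\le f(t)\le g(t)-\tfrac12x_-r_+(2t).$$
Let $Y(t)=g(t)+r_+(2t)$. It follows that $|f|\ge\kappa^{-C}Y$ on $[t_0,\infty)$, except on one interval of length at most $Ct_0$. The same inequality holds at $t=0$.

The zeros are therefore covered by at most two intervals $(\alpha,\beta)$ of length at most $Ct_0$, with $|f|\ge\kappa^{-C}Y$ at their endpoints. By (11) and log-convexity, $Y(\beta)\ge\kappa^{-C}Y(\alpha)$. Applying (9) at $t=\alpha$ and at $t=\beta$ gives
$$\sum_j1/u_j\le C\log\kappa,\qquad \sum_ju_j\le C(1+t_0)\log\kappa .$$
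Since $t_0\le C\kappa^2\log\kappa$, Cauchy–Schwarz bounds the number of zeros by $C\kappa\log^{3/2}\kappa$. ∎

### A.6 Lower bound for $\sigma>0$ and $\gamma<1$

We first record two tools, used here and in A.7. Both hold uniformly for $a$ in a compact subset of $(0,\infty)$.

**An oscillating signal.** For large $\omega$, let $b(u)=u^{a+1}\cos(\omega\log u)$. Then
$$I(t):=\int_0^\infty b(u)e^{-ut}du=\operatorname{Re}\big[\Gamma(a+2+i\omega)\,t^{-a-2-i\omega}\big]. \tag{12}$$
By Stirling's formula, every interval $[T,2T]$ contains at least $\omega/5$ points at which $I$ alternates in sign and $|I|\ge e^{-2\omega}(2T)^{-a-2}$.

**Gaussian quadrature.** The $M$-point Gauss rule of a positive measure $\xi$ has positive weights and is exact in degree less than $2M$. Its extreme nodes are the extreme values of $\int s\Pi^2d\xi/\int\Pi^2d\xi$ over real polynomials $\Pi$ of degree less than $M$. For such $\Pi$, any $S>0$ and $s_0=S/M^2$,
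$$\sup_{[0,s_0]}\Pi^2\le Cs_0^{-a}\int_0^S\Pi^2s^{a-1}ds,\qquad \int_0^S\Pi^2s^{a-1}ds\le2\int_{cs_0}^S\Pi^2s^{a-1}ds. \tag{13}$$
To prove this, take $S=1$. The orthonormal polynomials are $\sqrt{2j+a}\,P_j^{(a-1,0)}(1-2s)$. For $j<M$ and $s\le M^{-2}$, their hypergeometric series bounds them by $C(j+1)^{a-1/2}$. Cauchy–Schwarz gives the first inequality, which implies the second.

**Step 1: a small group of slow features.** Let a superscript $\circ$ refer to the spectrum $\delta_1$. Define
$$A(x)=1+v-2\gamma\,\hat p^\circ(-x),\qquad\text{so that } A(0)=1-\gamma+\gamma\sigma^2 .$$
Fix $0<x_0<(1-\sqrt\gamma)^2/2$ such that $A>0$ on $[0,x_0]$. Given nodes $x_i\in(0,x_0]$ and weights $w_i>0$, put
$$s_i=-\zeta^\circ(-x_i)\asymp x_i,\qquad m_i=\varepsilon w_ix_i/s_i^2,\qquad m=\sum_im_i,\qquad\mu=(1-m)\delta_1+\sum_im_i\delta_{s_i}.$$
We claim that, for small $m$ and $t\ge1$, uniformly in the nodes and weights,
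$$f(t)=\varepsilon\sum_iw_i\big[\gamma\sigma^2e^{-x_it}-A(x_i)e^{-2x_it}\big]+O(m^2+e^{-2x_0t}). \tag{14}$$

In the sector $|\arg\lambda|\le3\pi/4$, (3) gives $|\arg\zeta|\le3\pi/4$. It also gives $|\zeta|\asymp|\lambda|$, because $\hat p(0)=1$ and $\hat h(0)=1/(1-\gamma)$. Let
$$J(\zeta)=\sum_im_i\Big(\frac{s_i}{s_i+\zeta}-\frac1{1+\zeta}\Big).$$
Equation (2) reads $\zeta=\zeta^\circ(\lambda+\gamma\zeta J(\zeta))$, first for $\lambda>0$ and then in the sector by continuation. In a slightly larger sector, $|J|+|\zeta J'|\le Cm$, and $(\zeta^\circ)'$ and $\lambda(\zeta^\circ)''$ are bounded. Taylor expansion yields
$$\hat h=\hat h^\circ+\frac{(\zeta^\circ)'\zeta^\circ}\lambda J(\zeta^\circ)+O(m^2),\qquad\hat p=\hat p^\circ+O(m).$$

Invert the Laplace transforms along the boundary of the sector. For the term containing $J$, move the vertex of the contour to $-2x_0$. Since $\zeta^\circ$ is injective and omits the value $-1$, this crosses only the poles $-x_i$, with residues $\varepsilon w_i$. On the new contour that term is $O(m)$. Thus
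$$h(t)=\varepsilon\sum_iw_ie^{-x_it}+O(m^2+e^{-2x_0t})\qquad(t\ge1).$$
Inverting $(\hat p-\hat p^\circ)/\lambda$ on a contour passing at distance $1/t$ from the origin gives $r(t)=r^\circ(t)+O(m)$ for all $t>0$.

By integration by parts, replacing $(r,p)$ by $(r^\circ,p^\circ)$ in (4) costs $O(mh(t))$. This is within the error of (14), since $\varepsilon\sum_iw_i\le Cm$. Finally, $r^\circ(t)-\sigma^2$ and $p^\circ(t)$ are $O(e^{-2x_0t})$, and (14) follows.

**Step 2: choosing the features.** Define $a>0$ by $2^a=A(0)/(\gamma\sigma^2)$. On $(0,x_0]$ let
$$\Psi(x)=\prod_{j\ge1}\frac{A(2^{-j}x)}{A(0)},\qquad w(x)=\Psi(x)x^{a-1}\Big(1+\delta\sum_{j\ge0}\frac{(2^{-j}x)^2\cos(\omega\log(2^{-j}x))}{\Psi(2^{-j}x)}\Big).$$
For a small constant $\delta>0$ we have $w\asymp x^{a-1}$, uniformly in $\omega$. Since $A(u/2)\Psi(u/2)=A(0)\Psi(u)$,
$$\gamma\sigma^2w(u)-\tfrac12A(u/2)w(u/2)=\gamma\sigma^2\delta\,b(u)\qquad(0<u\le x_0).$$
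So the integral of the bracket in (14) against $w(x)\,dx$ is $\gamma\sigma^2\delta I(t)+O(e^{-x_0t})$.

Take $T=10\omega/x_0$, $M=\lceil9T\rceil$ and $\varepsilon=e^{-4\omega}$. Let $(x_i,w_i)$ be the $M$-point Gauss rule of $w$. For $t\le2T$, the bracket is analytic and bounded by $Ce^{4T}$ on $|x|\le2x_0$. The quadrature error is therefore at most $C4^{-M}e^{4T}\le Ce^{-10\omega}$.

By (13), all nodes exceed $c/M^2$. Hence $m\le C\varepsilon M^2$, and the condition number is at most $CM\le C\omega$. On $[T,2T]$,
$$f(t)=\gamma\sigma^2\delta\,e^{-4\omega}I(t)+O(\omega^4e^{-8\omega}).$$
By (12), $L$ has at least $\omega/10-1$ descents. This proves $N(\kappa)\ge c\kappa$. ∎

### A.7 Lower bound in the remaining cases

Let $a_0=\log_2(1+1/v)$. Two cases remain:

- **Case A:** $\sigma=0$ and $\gamma<1$, so $a_0>1$.
- **Case B:** $\gamma>1$, so $0<a_0<1$.

We now keep the nonlinear terms of (4). We first construct $\nu$, then recover a population spectrum, and finally apply quadrature.

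Fix an integer $q\ge7$, on which constants may depend, and let $\omega\to\infty$. Set
$$\varepsilon=(\log\omega)^{-3},\quad P=\frac\varepsilon{1+\gamma\varepsilon},\quad c_1=v-\gamma P,\quad c_2=1+v-2\gamma P,\quad 2^a=\frac{c_2}{c_1}.$$
Then $a\to a_0$. Let $S=1$ in Case A and $S=\omega^{2+4/q}$ in Case B, and let $T=\omega^{1+2/q}/S$.

Write $\Omega_\phi=\{x\neq0:|\arg x|<\phi\}$ and $\vartheta=\pi/(4q)$. The cutoff
$$\chi(x)=\big(1+\exp[(x/S)^q-(S/x)^q]\big)^{-1}$$
is analytic in $\Omega_\vartheta$, where $|\chi|\le Ce^{-|x/S|^q/2}$ and $|1-\chi|\le Ce^{-|S/x|^q/2}$. Define an operator and its right inverse by
$$\mathcal TG(u)=c_1G(u)-\tfrac12c_2G(u/2),\qquad \mathcal T^{-1}G(u)=c_1^{-1}\sum_{j\ge0}2^{j(a-1)}G(2^{-j}u).$$

**Step 1: a base profile.** Let $\beta=q/(2q+1)$. Put $w(x)=x^{a-1}$ in Case A and $w(x)=\min(x^{2\beta},x^{a-1})$ in Case B. We construct $\nu_*$, analytic in $\Omega_\vartheta$ with $|\nu_*(x)|\le Cw(|x|)$, such that $\nu_*\asymp w$ on $(0,\infty)$ and
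$$\int_0^\infty\mathcal T\nu_*(u)\,e^{-ut}du=O(e^{-10\omega})\qquad(T\le t\le2T). \tag{15}$$
In Case A take $\nu_*=x^{a-1}$, for which $\mathcal T\nu_*=0$.

In Case B let $E(\lambda)=\lambda^\beta\coth(\lambda^\beta)$. It is analytic and zero-free for $|\arg\lambda|\le\pi+\vartheta$, on the Riemann surface of the logarithm. The expansion $z\coth z=1+2\sum_{j\ge1}z^2/(z^2+\pi^2j^2)$ shows that $\xi(x):=\arg E(xe^{i\pi})$ lies in $(0,\pi)$. Also $\xi\asymp x^{2\beta}$ near zero, and $\xi\to\pi\beta$ at infinity.

Fix a large $k$. Choose constants $y_1,\dots,y_k>0$ so far apart that, for each $x$, at most one $\xi(x/y_j)$ exceeds $\pi\beta+1/k$. Put
$$\hat h_*(\lambda)=\prod_{j=1}^k\big[y_j^\beta E(\lambda/y_j)\big]^{-(1-a)/(k\beta)},\qquad \nu_*(x)=\frac{\hat h_*(xe^{-i\pi})-\hat h_*(xe^{i\pi})}{2\pi i}.$$
Then $0<-\arg\hat h_*(xe^{i\pi})\le(1-a)\pi+O(1/k)\le\pi-c$. Near zero, $\hat h_*$ is a positive constant plus $O(|\lambda|^{2\beta})$. At infinity, $\hat h_*=\lambda^{a-1}(1+O(e^{-c|\lambda|^\beta}))$. These facts give the stated bounds on $\nu_*$.

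By Cauchy's formula, $\hat h_*$ is the Stieltjes transform of $\nu_*$. Invert the Laplace transform $\hat h_*-\lambda^{a-1}$ on the line $\operatorname{Re}\lambda=(c/4t)^{1/(1-\beta)}$. For small $t$ this gives
$$\int_0^\infty\nu_*(x)e^{-xt}dx=\frac{t^{-a}}{\Gamma(1-a)}+O\big(\exp(-ct^{-q/(q+1)})\big).$$
The power term cancels in (15), and $T^{-q/(q+1)}=\omega^{(q+2)/(q+1)}$. This proves (15).

In both cases $w(x)/x^{a-1}$ is nondecreasing. Also, for a small constant $\eta\in(0,1)$,
$$w(|x|)\,|\chi(x)|\le C\min(|x|,1/|x|)^\eta. \tag{16}$$

**Step 2: the slope as a Laplace transform.** Let $\vartheta/2\le\phi\le\vartheta$. Let $\psi$ be analytic in $\Omega_\phi$ and real on $(0,\infty)$. Suppose that $\|\psi\|_\phi:=\sup_{\Omega_\phi}|\psi(x)|/w(|x|)$ is at most a small constant $c_0$. Define the positive densities
$$\bar\nu=\chi\,(\nu_*+\psi),\qquad\nu=Z\bar\nu,$$
where $Z\asymp\varepsilon$ is chosen so that $\int\nu(x)\,dx/x=\varepsilon$.

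Let $\hat h$ be the Stieltjes transform of $\nu$, and let $0<\delta\le\vartheta/4$. Rotating the ray of integration by $\pm(\phi-\delta/2)$ continues $\hat h$ to $|\arg\lambda|\le\pi+\phi-\delta$. There, by (16), $\hat h\to0$ at infinity and
$$|\hat h|\le C\varepsilon\log(1/\delta). \tag{17}$$
We will have $\delta\ge c/\omega$, so this bound is small. By Cauchy's formula, $\hat p=\hat h/(1+\gamma\hat h)$ is the Stieltjes transform of
$$\varphi(x)=\frac{\nu(x)}{(1+\gamma\hat h(xe^{i\pi}))(1+\gamma\hat h(xe^{-i\pi}))},\qquad\text{and}\quad\int_0^\infty\frac{\varphi(y)}y\,dy=P .$$

Let $\tilde f$ be the right side of (4), with $h$ and $p$ the Laplace transforms of $\nu$ and $\varphi$. Thus
$$\tilde f(t)=vh(t)-(1+v)h(2t)+\gamma\int_0^t\big(2h(2t-s)-h(t)\big)p(s)\,ds .$$
Integrate the identity
$$y\int_0^t\big(2e^{-x(2t-s)}-e_x\big)e^{-ys}ds=2e_x^2-e_x+\frac{(x+y)e_xe_y-2xe_x^2}{x-y}$$
against $\nu(x)\varphi(y)\,dx\,dy/y$. For fixed $y$, treat the two parts of the fraction as principal values, and substitute $u=x+y$ and $u=2x$ respectively. Recombining them and putting $y=u\tau$ gives
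$$\tilde f(t)=Z\int_0^\infty\big(\mathcal T\bar\nu+\gamma\mathcal B[\psi]\big)(u)\,e^{-ut}du, \tag{18}$$
where
$$\mathcal B[\psi](u)=\int_0^\infty\frac{\bar\nu(u(1-\tau))\mathbf 1_{\tau<1}-\bar\nu(u/2)}{1-2\tau}\,\varphi(u\tau)\,\frac{d\tau}\tau .$$

For $u\in\Omega_{\phi-\delta}$, the last fraction is bounded by $Cw(|u|)$ times the following:

- $\min(1/\delta,1/|1-2\tau|)$ for $\tau\le3/4$, using Cauchy's estimate for $\bar\nu'$;
- $1+(1-\tau)^{a-1}$ for $3/4<\tau<1$;
- $1/\tau$ for $\tau\ge1$.

Since $|\varphi|\le C|\nu|$, (16) gives
$$|\mathcal B[\psi](u)|\le C\varepsilon\log(1/\delta)\,w(|u|)\min(1,|u|^\eta). \tag{19}$$
These bounds also justify the exchange of integrals in (18).

The same estimates apply to differences. Replacing $\psi$ by $\psi'$ changes $Z$ by $O(\varepsilon\|\psi-\psi'\|_\phi)$, and changes $\nu$ and $\varphi$ by $O(\varepsilon w|\chi|\,\|\psi-\psi'\|_\phi)$. As $\mathcal B$ is bilinear in $(\bar\nu,\varphi)$, the difference $\mathcal B[\psi]-\mathcal B[\psi']$ obeys (19) with the extra factor $\|\psi-\psi'\|_\phi$.

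**Step 3: removing the nonlinear term.** Define
$$\Phi(\psi)=\mathcal T^{-1}\big(\chi\,(e^{-\omega}b-\gamma\mathcal B[\psi])\big).$$
We have $2^{j(a-1)}w(2^{-j}x)\le w(x)$. In $\Omega_\vartheta$ we also have $|b(u)|\le e^{\omega/2}|u|^{a+1}$ and
$$\sum_{j\ge0}\min(1,|2^{-j}u|^\eta)\,|\chi(2^{-j}u)|\le C\log(2S).$$
Take $J=\lceil10\omega\rceil$ and $\delta=\vartheta/(2J+2)$. Then $\varepsilon\log(1/\delta)\log(2S)\to0$. For large $\omega$, (19) therefore gives
$$\|\Phi(\psi)\|_{\phi-\delta}\le c_0,\qquad\|\Phi(\psi)-\Phi(\psi')\|_{\phi-\delta}\le e^{-1}\|\psi-\psi'\|_\phi .$$
Start from $\psi_0=0$ on $\Omega_\vartheta$ and iterate, narrowing the sector by $\delta$ each time. The iterate $\psi=\psi_J$ satisfies $\|\Phi(\psi)-\psi\|_{\vartheta/2}\le e^{-10\omega}$. For this $\psi$ and $u>0$,
$$\mathcal T\bar\nu+\gamma\mathcal B[\psi]=\mathcal T\nu_*+e^{-\omega}b+O\Big((u^{a-1}+u^{a+1})\big(e^{-10\omega}+e^{-(S/u)^q/2}\big)\Big).$$
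Split the Laplace integral of the error at $u_0=S(20\omega)^{-1/q}$, and note that $u_0T\asymp\omega^{1+1/q}$. With (15) and (18), this gives
$$\tilde f(t)=Ze^{-\omega}I(t)+O(\omega^Ce^{-10\omega})\qquad(T\le t\le2T). \tag{20}$$

**Step 4: recovering a population spectrum.** Put $\zeta=\lambda(1+\gamma\hat h(\lambda))$. By (17) with $\delta=\vartheta/4$, the map $\log\lambda\mapsto\log\zeta$ is $O(\varepsilon)$-close to the identity, together with its derivative, on $|\arg\lambda|\le\pi+\vartheta/8$. It therefore has an analytic inverse $\lambda(\zeta)$ on $|\arg\zeta|\le\pi+\vartheta/16$.

On $\arg\lambda=\pi$ we have $\operatorname{Im}\hat h=-\pi\nu(|\lambda|)$, so $\pi-\arg\zeta\asymp\nu(|\lambda|)$. At fixed $|\lambda|$, the derivative of $\arg\zeta$ with respect to $\arg\lambda$ is $1+O(\varepsilon)$. Hence the point $\lambda=\lambda(se^{i\pi})$ satisfies
$$\arg\lambda-\pi\asymp\nu(|\lambda|),\qquad|\lambda|=s(1+O(\varepsilon)).$$

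The function $G(\zeta)=(1-\lambda(\zeta)/\zeta)/\gamma$ is bounded, vanishes at infinity, and has $G(0+)=P$. By the last display, $-\operatorname{Im}G(se^{i\pi})\asymp\nu(|\lambda|)>0$. Cauchy's formula gives $G(\zeta)=\int s(s+\zeta)^{-1}d\tilde\mu$ for a positive density $\tilde\mu'$ of mass $P$. This density satisfies
$$s\tilde\mu'(s)\asymp\varepsilon w(s)\quad(s\le S),\qquad s\tilde\mu'(s)\le C\varepsilon w(s)e^{-c(s/S)^q}\quad(s\ge S). \tag{21}$$
Add an atom of mass $1-P$ at zero. Then $\tilde\mu$ is a probability measure, and our $\hat h$, $\hat p$ and $\zeta$ satisfy (2) and (3) for it.

**Step 5: making the condition number finite.** Let $\mu$ be the Gauss rule of $\tilde\mu$ with $M=\lceil\omega^{1+7/q}\rceil$ nodes. Let $\Pi$ be a polynomial of degree less than $M$.

For the largest node, expansion in Legendre polynomials gives
$$\Pi(s)^2\le(Cs/S)^{2M}\,S^{-1}\int_{S/2}^S\Pi^2\qquad(s\ge S).$$
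By (21), the range $s>SM^{2/q}$ therefore contributes at most half of $\int s\Pi^2d\tilde\mu$. So all nodes are at most $2SM^{2/q}$.

For the smallest node, let $s_0=S/M^2\le1$. By (13),
$$\int\Pi^2d\tilde\mu\le Cs_0^{-a}\int_{cs_0}^S\Pi^2s^{a-1}ds+s_0^{-1}\int s\Pi^2d\tilde\mu .$$
In Case A, (21) shows that all nodes exceed $c\varepsilon M^{-2a}$. In Case B we have $w(s)\ge cs_0^2s^{a-1}$ for $s\ge cs_0$. So all nodes exceed $c\varepsilon s_0^3$, where $s_0\asymp\omega^{-10/q}$. In both cases the condition number is at most
$$\omega^{\max(a_0,1)+O(1/q)+o(1)}, \tag{22}$$
where the constant in $O(1/q)$ does not depend on $q$.

It remains to compare $\tilde f$ with the true slope $f$ for $\mu$. Expand (2) and (3) as $\lambda\to+\infty$. This shows that the Taylor coefficients of $h$ and $p$ of order less than $j$ depend only on the first $j$ moments of the population spectrum. So $f-\tilde f$ has a zero of order at least $2M-1$ at the origin.

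On $|z|\le4T$, the decay of $\chi$ and the bound on the largest node give
$$|\tilde f(z)|\le\omega^C\exp\big(C(ST)^{q/(q-1)}\big),\qquad|f(z)|\le\omega^C\exp\big(CSTM^{2/q}\big).$$
Both exponents are $O(\omega^{1+6/q})=o(M)$. By the Schwarz lemma, $|f-\tilde f|\le4^{-M}e^{o(M)}\le e^{-10\omega}$ on $[T,2T]$.

By (12) and (20), the curve of $\mu$ has at least $\omega/10-1$ descents. Together with (22), and since $q$ is arbitrary, this gives $N(\kappa)\ge\kappa^{\min(1,1/a_0)-o(1)}$. The proof of Theorem 2 is complete. ∎
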